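\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\title{\bf Stackelberg Stochastic Differential Games without Convexity: Dynamic Programming and Asymptotic Closed-Loop Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
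\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a Stackelberg stochastic differential game in which the leader commits to a control adapted to the Brownian motion. The data are bounded and Lipschitz and the control sets are compact. No convexity is assumed, the follower's best response need not exist or be unique, and both players may control the diffusion. By backward dynamic programming we construct nonanticipating closed-loop strategies, independent of the initial state, whose costs converge to the leader's optimistic or pessimistic value. The adjoint process of the linear quadratic theory is replaced by $N$ simulated copies of the follower, and completion of squares by an entropy identity. When the diffusion is uncontrolled, the value with a penalty $\lambda$ on the follower's regret is given by the unique viscosity solution of a Hamilton--Jacobi equation whose state includes a probability measure. In that case the strategy with $N$ copies solves the penalized problem up to $O(\lambda(\log N/N)^{1/4})$, in every dimension. An example with a two-dimensional state shows that the exact optimistic solution may have no finite-dimensional Lipschitz realization.

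\section{Introduction}

We begin with the notation and the model.

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb P)$. When the initial time is $t$, $\{\cF_s\}_{s\geqslant t}$ denotes the augmented filtration of $W(\cdot)-W(t)$. Let $\Gamma_i\subset\R^{m_i}$, $i=1,2$, be nonempty compact sets, and let $\cU_i[t,T]$ be the set of progressively measurable $\Gamma_i$-valued processes. We put $\Gamma=\Gamma_1\times\Gamma_2$, $\cU[t,T]=\cU_1[t,T]\times\cU_2[t,T]$ and $\|u\|^2=\E\int_t^T|u(s)|^2ds$.

The state equation is the {\it stochastic differential equation} (SDE for short)
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(s)&=b(s,x(s),u_1(s),u_2(s))ds+\sigma(s,x(s),u_1(s),u_2(s))dW(s),\quad s\in[t,T],\\
x(t)&=x\in\R^n,
\end{aligned}\right.
\end{equation}
and the {\it cost functionals} are
\begin{equation}\label{cost}
J_i(t,x;u_1,u_2)=\E\bigg\{\int_t^Tf_i(s,x(s),u_1(s),u_2(s))ds+g_i(x(T))\bigg\},\qquad i=1,2.
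\end{equation}
The argument $t$ is dropped when $t=0$.

Player 2, the leader, announces a process $u_2\in\cU_2[0,T]$. Player 1, the follower, takes this process as given and minimizes $J_1$. His {\it regret} is
\[
\rho(x;u_1,u_2)=J_1(x;u_1,u_2)-\inf_{w\in\cU_1[0,T]}J_1(x;w,u_2).
\]
He may have many best responses or none, so the leader has a {\it pessimistic value} and an {\it optimistic value}:
\begin{equation}\label{values}
\begin{aligned}
V^+(x)&=\inf_{u_2}\hat J_2(x;u_2),\quad\mbox{where}\quad \hat J_2(x;u_2)=\lim_{\delta\downarrow0}\ \sup_{u_1:\,\rho\leqslant\delta}J_2(x;u_1,u_2),\\
V^-(x)&=\lim_{\delta\downarrow0}\ \inf_{(u_1,u_2):\,\rho\leqslant\delta}J_2(x;u_1,u_2).
\end{aligned}
\end{equation}
Both reduce to the usual open-loop Stackelberg value when the follower's problem is uniformly convex (Remark \ref{rem31}).

Games with this information structure are usually treated through the follower's maximum principle. Yong \cite{Yong} obtained feedback representations in the {\it linear quadratic} (LQ for short) case. For necessary conditions in nonlinear games see Bensoussan et al.\ \cite{BCS}, and for convex control constraints see Zhang and Zhang \cite{ZZ}. Following Sun and Yong \cite{SY}, Li and Shi \cite{LS} asked for {\it closed-loop solvability}: the leader's optimal control should be produced by a nonanticipating feedback that does not depend on the initial state. In their LQ game the feedback acts on the state and on a forward adjoint process. They derived a Riccati equation as a necessary condition, and left sufficiency open for want of a completion of squares.

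Our starting point is an interpretation of their adjoint process. Differentiating the follower's optimality system shows that it is the derivative at $\eps=0$ of his optimal state when his cost is changed to $J_1+\eps J_2$. The leader thus remembers the infinitesimal gap between two followers who are driven by the same noise. Without convexity the follower must also be deterred from distant deviations, and first-order conditions no longer describe his response (Mirrlees \cite{Mir}). We ask what the leader must then remember, and what can replace the Riccati equation and the completion of squares.

Dynamic programming is available under other information structures. Hern\'andez et al.\ \cite{HHHP} let the strategies depend on the path of the state and use the follower's continuation utility as a new state variable; see Li et al.\ \cite{LZZ} for a robust leader. L\"u et al.\ \cite{LMW} study time-consistent equilibria in LQ games. In (\ref{values}), by contrast, a deviation of the follower leaves $u_2$ unchanged, so that one process must provide incentives at all states he could have reached. In discrete time, multipliers were used as state variables by Marcet and Marimon \cite{MM}, and Shen et al.\ \cite{SKZ} extended this to nonconvex problems by means of lotteries. The closest precedent we know for our measure-valued state is the deterministic zero-sum game with a blind player of Cardaliaguet and Souqui\`ere \cite{CS}. We know of no earlier dynamic programming characterization of (\ref{values}) for a nonconvex follower.

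For bounded Lipschitz data we prove the following.
\begin{itemize}
\item[(a)] An explicit backward recursion for $N$ copies of the follower yields closed-loop strategies that are asymptotically optimal at every initial state, for either value in (\ref{values}). Both players may control the diffusion, which may be degenerate (Theorems \ref{ver} and \ref{conv}).
\item[(b)] If the diffusion is uncontrolled, the problem with a penalty $\lambda$ on the regret is solved by a Hamilton--Jacobi equation in the state and a probability measure. The strategies in (a), and an Isaacs equation in dimension $(N+1)n$, approximate its value within $C\lambda(\log N/N)^{1/4}$. The values (\ref{values}) are the limits as $\lambda\to\infty$ (Theorems \ref{rate} and \ref{HJ}).
\item[(c)] There is a game with $n=2$ whose unique optimistic solution is not generated by any finite-dimensional SDE and feedback with Lipschitz coefficients (Theorem \ref{example}).
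\end{itemize}
The unconstrained LQ game of \cite{LS} lies outside our assumptions. The asymptotic optimality in (a) does extend to LQ games with compact control sets and indefinite weights (Remark \ref{trunc}).

The main step is an exchange argument. The leader draws her actions from a Gibbs law that depends on the copies, and the copies play optimally as a team. If the real follower could do much better than one copy, the team would gain by letting that copy imitate him. The argument is related in spirit to sparse strategies in matrix games \cite{LY} and to algorithmic stability \cite{BE}. We also use value-function penalties from bilevel programming \cite{YZ,LM}, extremal aiming \cite{KS}, and the passage from particles with common noise to an equation on $L^2$ \cite{GMS}.

Section 2 contains the assumptions, two known results and the definition of closed-loop strategies. Section 3 treats the follower and Section 4 the leader. The example is in Section 5, and Section 6 concludes.

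\section{Preliminaries}

We assume (H1) throughout, and (H2) only where it is stated.

\textbf{(H1)} The functions $b,\sigma,f_1,f_2,g_1,g_2$ are bounded and Lipschitz in all their arguments.

\textbf{(H2)} The function $\sigma=\sigma(s,x)$ does not depend on the controls.

The letter $C$ denotes constants that depend only on $T$, the dimensions, $\Gamma$ and the bounds in (H1). A control is {\it elementary} if it takes finitely many values and is constant in time on each interval of a deterministic finite partition. Such controls are dense for $\|\cdot\|$. The next lemma is the usual consequence of It\^o's isometry and Gronwall's inequality.

\begin{mylem}\label{std}
For $i=1,2$ and $\alpha,\alpha'\in\cU[t,T]$, we have $|J_i|\leqslant C$ and
\[
|J_i(t,x;\alpha)-J_i(t,x';\alpha')|\leqslant C\big(|x-x'|+\|\alpha-\alpha'\|\big).
\]
If $b,\sigma,f_i$ are set to zero on a deterministic set of times of measure $\delta$, then $J_i(t,x;\alpha)$ changes by at most $C\sqrt\delta$.
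\end{mylem}

Next let $\cX$ be a separable real Hilbert space. Let $\Sigma_1,\dots,\Sigma_d:[0,T]\times\cX\to\cX$ and $\Psi:\cX\to\R$ be bounded and Lipschitz. Let $H:[0,T]\times\cX\times\cX\to\R$ be such that $H(\cdot,\cdot,0)$ is bounded and, for some $c>0$,
\[
|H(t,z,p)-H(t',z',p')|\leqslant c|p-p'|+c(1+|p|)(|t-t'|+|z-z'|).
\]
Consider the equation
\begin{equation}\label{PDE}
\partial_tU+\frac12\sum_{l=1}^d\big\langle D^2U\,\Sigma_l,\Sigma_l\big\rangle+H(t,z,DU)=0,\qquad U(T,\cdot)=\Psi.
\end{equation}
A {\it viscosity solution} is a bounded uniformly continuous $U$ with $U(T,\cdot)=\Psi$ and the following property. If $\phi$ is of class $C^{1,2}$ and $U-\phi$ has a local maximum (minimum) in $(0,T)\times\cX$, then the left side of the equation, computed for $\phi$ at that point, is nonnegative (nonpositive).

\begin{mypro}\label{known}
{\rm(i)} {\rm(\cite{Lions}; see also \cite[Chapter 3]{FGS})} Equation (\ref{PDE}) has at most one viscosity solution.

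{\rm(ii)} {\rm(\cite{FS})} Let $\dim\cX<\infty$ and $H=\min_a\max_w\{\langle B(t,z,a,w),p\rangle+L(t,z,a,w)\}$, where $a,w$ range over compact sets and $B,L$ are bounded and Lipschitz. Then the viscosity solution is
\[
\sup_{\mathfrak s}\inf_\alpha\E\bigg\{\int_t^TL(s,z(s),\alpha(s),\mathfrak s[\alpha](s))ds+\Psi(z(T))\bigg\},
\]
where $dz=B\,ds+\sum_l\Sigma_l\,dW_l$ and $z(t)=z$. The supremum is over nonanticipating maps between controls: if $\alpha=\alpha'$ a.e.\ on $[t,r]\times\Omega$, then $\mathfrak s[\alpha]=\mathfrak s[\alpha']$ a.e.\ on that set.
\end{mypro}

We now describe the leader's memory. The {\it $N$-copy system} has state $X=(x^0,x^1,\dots,x^N)\in\R^{(N+1)n}$ and controls $\alpha=(u_1,u_2)\in\cU[t,T]$ and $\bw=(w^1,\dots,w^N)\in\cU_1[t,T]^N$. The component $x^0$ solves (\ref{state}) with $(u_1,u_2)$, and $x^i$, $i\geqslant1$, solves it with $(w^i,u_2)$. All components are driven by the same $W$.

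Fix $t<T$, an integer $K\geqslant2$ and a finite ordered set $\cA\subset\Gamma$. Put
\[
h=(T-t)/K,\qquad t_k=t+kh,\qquad s_k=t_k+h/K.
\]
For $0\leqslant k<K$ we call $[t_k,s_k)$ a {\it pause} and $[s_k,t_{k+1})$ an {\it active interval}. In the {\it paused} system, the drift, diffusion and running costs are zero during the pauses. The pauses have total length $h$, so by Lemma \ref{std} they change each $J_i$ by at most $CK^{-1/2}$. Their purpose is to supply lotteries. Let $\theta_k$ be the standard normal distribution function evaluated at $(W_1(s_k)-W_1(t_k))/\sqrt{s_k-t_k}$. It is uniform on $(0,1)$, $\cF_{s_k}$-measurable and independent of $\cF_{t_k}$.

\begin{mydef}\label{cl}
A closed-loop strategy with $N$ copies is a family $(\pi_k,\bw_k)_{0\leqslant k<K}$ such that

{\rm(i)} $\pi_k(\cdot|X)$ is a strictly positive probability on $\cA$, Borel in $X\in\R^{(N+1)n}$;

{\rm(ii)} for each $a\in\cA$, $X\mapsto\bw_k(X,a)\in\cU_1[s_k,T]^N$ is constant on each cell of a countable Borel partition.

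Its outcome is obtained by running the paused $N$-copy system as follows. At step $k$, divide $(0,1)$ into consecutive intervals of lengths $\pi_k(a|X(t_k))$, $a\in\cA$, and let $\bar a_k$ be the label of the one containing $\theta_k$. On $[s_k,t_{k+1})$ use $\bar\alpha=\bar a_k$ and $\bw=\bw_k(X(t_k),\bar a_k)$. During the pauses all controls take fixed values.
\end{mydef}

The outcome $\bar\alpha=(\bar u_1,\bar u_2)$ belongs to $\cU[t,T]$, so no randomness other than $W$ is used. In the game with initial state $x$, the leader starts from $X(0)=(x,\dots,x)$ and announces $\bar u_2$. In the optimistic case she also recommends $\bar u_1$. As in \cite{LS}, the feedback maps do not depend on $x$, and the follower responds to the outcome.

\section{Problem of the follower}

\textbf{Problem (S)$_f$}. Given $x$ and $u_2\in\cU_2[0,T]$, minimize $J_1(x;u_1,u_2)$ over $u_1\in\cU_1[0,T]$.

\vspace{1mm}

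We use no optimality condition for this problem. Instead, for $\lambda\geqslant1$, we define
\[
V^+_\lambda(x)=\inf_{u_2}\sup_{u_1}\,(J_2-\lambda\rho)(x;u_1,u_2),\qquad V^-_\lambda(x)=\inf_{u_1,u_2}(J_2+\lambda\rho)(x;u_1,u_2).
\]

\begin{mypro}\label{pen}
As $\lambda\to\infty$, $\sup_{u_1}(J_2-\lambda\rho)(x;u_1,u_2)$ decreases to $\hat J_2(x;u_2)$, $V_\lambda^+(x)$ decreases to $V^+(x)$, and $V_\lambda^-(x)$ increases to $V^-(x)$.
\end{mypro}

{\it Proof.} Monotonicity follows from $\rho\geqslant0$. Fix $u_2$ and let $S(\delta)=\sup\{J_2:\rho\leqslant\delta\}$. Then
\[
S(\delta)-\lambda\delta\leqslant\sup_{u_1}(J_2-\lambda\rho)\leqslant\max\{S(\delta),C-\lambda\delta\}.
\]
On the left let $\delta\downarrow0$. On the right let $\lambda\to\infty$ and then $\delta\downarrow0$. This proves the first claim, and the infimum over $u_2$ gives the second. For the third, let $S'(\delta)$ be the infimum of $J_2$ over pairs with $\rho\leqslant\delta$, and argue in the same way from $\min\{S'(\delta),\lambda\delta-C\}\leqslant V_\lambda^-\leqslant S'(\delta)+\lambda\delta$. $\qquad\Box$

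\vspace{1mm}

The two penalized problems have the same form. Fix a sign and set
\[
(I,\tilde I)=(\lambda J_1,\ J_2-\lambda J_1)\quad\mbox{for }+,\qquad (I,\tilde I)=(J_2+\lambda J_1,\ -\lambda J_1)\quad\mbox{for }-.
\]
Let $F,G$ be the running and terminal costs of $I$, and $\tilde F,\tilde G$ those of $\tilde I$. Their bounds and Lipschitz constants are at most $C\lambda$. For a probability measure $\mu$ on $\R^n$, define
\begin{equation}\label{U}
U(t,x,\mu)=\inf_{(u_1,u_2)\in\cU[t,T]}\bigg\{I(t,x;u_1,u_2)+\int\sup_{w\in\cU_1[t,T]}\tilde I(t,y;w,u_2)\,\mu(dy)\bigg\}.
\end{equation}
By the definition of $\rho$, $V_\lambda^\pm(x)=U(0,x,\delta_x)$. For the $N$-copy system, put
\[
\cJ(t,X;\alpha,\bw)=I(t,x^0;\alpha)+\frac1N\sum_{i=1}^N\tilde I(t,x^i;w^i,u_2),\qquad \mu_X=\frac1N\sum_{i=1}^N\delta_{x^i}.
\]
Then
\begin{equation}\label{infsup}
U(t,x^0,\mu_X)=\inf_\alpha\sup_\bw\cJ(t,X;\alpha,\bw).
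\end{equation}

We next examine what the follower can do against a closed-loop strategy. Fix such a strategy and an initial point $X$. Let $\hat W=\int_t^\cdot\chi\,dW$, where $\chi$ is the indicator of the active intervals, and let $\{\hat\cF_s\}$ be its augmented filtration.

\begin{mydef}
A reaction $\beta$ assigns to each $\ba=(a_0,\dots,a_{K-1})\in\cA^K$ an $\{\hat\cF_s\}$-progressive $\Gamma_1$-valued process, whose restriction to $[t_k,t_{k+1})$ depends on $\ba$ only through $a_0,\dots,a_k$.
\end{mydef}

Let $\bb=(\beta^1,\dots,\beta^N)$ be reactions. For each deterministic $\ba$, solve the paused system with $\alpha=a_k$ on the $k$-th active interval and with $\bw$ given by $\bb$. Its state $X_k^\bb$ at time $t_k$ is $\hat\cF_{t_k}$-measurable and depends on $\ba$ only through $a_0,\dots,a_{k-1}$. Let $Z^0$ be the realized $(F,G)$-cost of $x^0$, and $Z^i[\beta^i]$ the realized $(\tilde F,\tilde G)$-cost of $x^i$. These are functions on $\Omega\times\cA^K$ bounded by a constant $M\leqslant C\lambda$. Note that $Z^i[\beta^i]$ does not involve the other reactions. Define
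\[
Z[\bb]=Z^0+\frac1N\sum_{i=1}^NZ^i[\beta^i],\qquad P^\bb(d\omega,\ba)=\prod_{k=0}^{K-1}\pi_k\big(a_k\,|\,X_k^\bb(\omega,\ba)\big)\,\mathbb P(d\omega).
\]
Summing successively over $a_{K-1},\dots,a_0$ shows that $P^\bb$ is a probability. Its expectation is written $E^\bb$.

Let $\bar\bb$ be the reactions generated recursively by the maps $\bw_k$, and write $\bar P,\bar E$ for $P^{\bar\bb},E^{\bar\bb}$. The law of $(\hat W,\bar\ba)$ in Definition \ref{cl} is the law of $(\hat W,\ba)$ under $\bar P$.

\begin{mylem}\label{lottery}
For $1\leqslant i\leqslant N$ and $w\in\cU_1[t,T]$, the paused version of $\tilde I(t,x^i;w,\bar u_2)$ is at most $\sup_\beta\bar EZ^i[\beta]$, the supremum being over reactions.
\end{mylem}

{\it Proof.} By density we may take $w$ elementary. The increments of $W$ during the $k$-th pause are determined by $\theta_k$ and an independent remainder $\zeta_k$, which consists of the bridge of $W_1$ and the other coordinates. The variables $\hat W$, $\theta=(\theta_k)$ and $\zeta=(\zeta_k)$ are independent.

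Given $\hat W$, the set of $\theta\in(0,1)^K$ for which $\bar\ba=\ba$ is a box. Let $\theta'$ be the image of $\theta$ under the coordinatewise affine map of its box onto $(0,1)^K$. Conditionally on $(\hat W,\bar\ba)$, $\theta'$ is uniform. Hence $\xi=(\theta',\zeta)$ is independent of $(\hat W,\bar\ba)$.

For $s\in[s_k,t_{k+1})$, the increments of $W$ on $[t,s]$ are a Borel function of $\hat W|_{[t,s]}$, $\bar a_0,\dots,\bar a_k$ and $\xi$. Freezing $\xi$ therefore turns $w$, on the active intervals, into a reaction $\beta_\xi$. Since $w$ and $\bar\alpha$ are elementary, the state is obtained by pasting finitely many solutions with deterministic controls, each a function of $\hat W$. Thus the realized cost is $Z^i[\beta_\xi]$ evaluated at $\bar\ba$, and this expression is jointly measurable. By Fubini's theorem its mean is the average of $\bar EZ^i[\beta_\xi]$ over the law of $\xi$. $\qquad\Box$

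\section{Problem of the leader}

\textbf{Problem (S)$_l$}. Find a sequence of closed-loop strategies, independent of $x$, whose outcomes approach $V^+(x)$, or $V^-(x)$, for every $x\in\R^n$.

\vspace{1mm}

Fix a sign, $\lambda\geqslant1$ and $N\geqslant2$, and set
\[
\eps_N=\Big(\frac{\log N}N\Big)^{1/4},\qquad K=\lceil\eps_N^{-2}\rceil,\qquad\tau=\frac\lambda{N\eps_N},\qquad\kappa=\frac{\lambda\eps_N}N.
\]
Let $\cA$ be an $\eps_N$-net of $\Gamma$ with $\log|\cA|\leqslant C\log N$. These choices give
\begin{equation}\label{errors}
\lambda K^{-1/2}+\tau K\log|\cA|+N\kappa+\frac{M^2}{N\tau}\leqslant C\lambda\eps_N.
\end{equation}
For $a=(u_1,u_2)\in\Gamma$, let
\[
L(s,X,a,\bw)=F(s,x^0,u_1,u_2)+\frac1N\sum_{i=1}^N\tilde F(s,x^i,w^i,u_2).
\]
Starting from $\Phi_K(X)=G(x^0)+\frac1N\sum_{i=1}^N\tilde G(x^i)$, define for $k=K-1,\dots,0$
\begin{equation}\label{rec}
\left\{\begin{aligned}
Q_k(X,a)&=\sup_{\bw\in\cU_1[s_k,T]^N}\E\bigg\{\int_{s_k}^{t_{k+1}}L(s,X(s),a,\bw(s))ds+\Phi_{k+1}(X(t_{k+1}))\bigg\},\\
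\Phi_k(X)&=-\tau\log\bigg(\frac1{|\cA|}\sum_{a\in\cA}e^{-Q_k(X,a)/\tau}\bigg),\\
\pi_k(a|X)&=\frac1{|\cA|}\,e^{(\Phi_k(X)-Q_k(X,a))/\tau}.
\end{aligned}\right.
\end{equation}
In the first line, the $N$-copy system starts from $X$ at time $s_k$ and $\alpha\equiv a$. So $Q_k(\cdot,a)$ is the value function of an ordinary stochastic control problem.

By induction $\Phi_k$ is bounded and Lipschitz, and the expectation in (\ref{rec}) is Lipschitz in $X$ uniformly in $\bw$. Using a fine countable partition, we can therefore choose $\bw_k(X,a)$ as in Definition \ref{cl} that attains the supremum within $\kappa/K$ for all $(X,a)$. We denote the closed-loop strategy $(\pi_k,\bw_k)_k$ by $\mathcal S^{\lambda,N}$.

Let $P^\circ$ be the product of $\mathbb P$ and the uniform law on $\cA^K$, and let $\Ent(P|P')=\int\log\frac{dP}{dP'}\,dP$ be the relative entropy. The following identity takes the place of completion of squares.

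\begin{mypro}\label{identity}
For any $N$-tuples of reactions $\bb$ and $\bg$,
\begin{equation}\label{square}
E^\bg Z[\bb]+\tau\,\Ent(P^\bg|P^\circ)=\Phi_0(X)+\tau\,\Ent(P^\bg|P^\bb)-E^\bg\Delta^\bb,
\end{equation}
where $\Delta^\bb\geqslant0$ does not depend on $\bg$, and $\Delta^{\bar\bb}\leqslant\kappa$.
\end{mypro}

{\it Proof.} For fixed $\ba$, along the paused system driven by $\bb$, put
\[
R_k=\int_{s_k}^{t_{k+1}}L\,ds+\Phi_{k+1}(X_{k+1}^\bb),\qquad \Delta_k=Q_k(X_k^\bb,a_k)-\E[R_k\,|\,\hat\cF_{t_k}].
\]
Given $\hat\cF_{t_k}$, the controls on $[s_k,t_{k+1})$ are admissible in the first line of (\ref{rec}), so $\Delta_k\geqslant0$. (This is immediate for elementary controls and extends by density.) For $\bar\bb$ we have $\Delta_k\leqslant\kappa/K$. Let $\Delta^\bb=\sum_k\Delta_k$.

The variable $R_k$ depends on $\ba$ only through $a_0,\dots,a_k$. The weight of these actions under $P^\bg$ is $\prod_{j\leqslant k}\pi_j(a_j|X_j^\bg)$, which is $\hat\cF_{t_k}$-measurable. Hence
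\[
E^\bg R_k=E^\bg\big[Q_k(X_k^\bb,a_k)-\Delta_k\big]=E^\bg\Big[\Phi_k(X_k^\bb)-\tau\log\big(|\cA|\,\pi_k(a_k|X_k^\bb)\big)-\Delta_k\Big].
\]
Summing over $k$ gives
\[
E^\bg Z[\bb]=\Phi_0(X)-\tau E^\bg\log\frac{dP^\bb}{dP^\circ}-E^\bg\Delta^\bb.
\]
All densities are bounded above and away from zero, and $E^\bg\log\frac{dP^\bb}{dP^\circ}=\Ent(P^\bg|P^\circ)-\Ent(P^\bg|P^\bb)$. This proves (\ref{square}). $\qquad\Box$

\vspace{1mm}

Call $\alpha\in\cU[t,T]$ a {\it step control} if on each $[s_k,t_{k+1})$ it equals an $\cF_{s_k}$-measurable $\cA$-valued variable $a_k$. For such $\alpha$, let $\bw[\alpha]$ be the controls obtained by using $\bw_k(X(t_k),a_k)$ along the paused system. We can now state the verification theorem.

\begin{mythm}\label{ver}
Let (H1) hold, and let $\bar\alpha$ be the outcome of $\mathcal S^{\lambda,N}$ from $(t,X)$. Then
\begin{equation}\label{upper}
\sup_\bw\cJ(t,X;\bar\alpha,\bw)\leqslant\Phi_0(X)+C\lambda\eps_N,
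\end{equation}
while every step control $\alpha$ satisfies
\begin{equation}\label{lower}
\cJ(t,X;\alpha,\bw[\alpha])\geqslant\Phi_0(X)-C\lambda\eps_N.
\end{equation}
The constant $C$ does not depend on $t,X,\lambda,N$.
\end{mythm}

{\it Proof.} By Lemma \ref{std} and (\ref{errors}), it suffices to prove both inequalities for the paused system.

Fix $i\geqslant1$ and a reaction $\beta$. Let $\bg$ be $\bar\bb$ with its $i$-th entry replaced by $\beta$. The other entries remain the same functions of $(\omega,\ba)$. Thus
\[
Z[\bg]=Z[\bar\bb]+\frac DN,\qquad D=Z^i[\beta]-Z^i[\bar\beta^i],\qquad |D|\leqslant2M.
\]
Write $\eta=\Ent(P^\bg|\bar P)$. We apply (\ref{square}) first with $\bb=\bg$ and then with $\bb=\bar\bb$:
\[
\begin{aligned}
E^\bg Z[\bg]+\tau\,\Ent(P^\bg|P^\circ)&\leqslant\Phi_0(X),\\
E^\bg Z[\bar\bb]+\tau\,\Ent(P^\bg|P^\circ)&\geqslant\Phi_0(X)+\tau\eta-\kappa.
\end{aligned}
\]
Subtracting, we get $E^\bg D\leqslant N\kappa-N\tau\eta$. Pinsker's inequality gives $|\bar ED-E^\bg D|\leqslant2M\sqrt{2\eta}$. Therefore
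\begin{equation}\label{exchange}
\bar EZ^i[\beta]-\bar EZ^i[\bar\beta^i]\leqslant N\kappa+2M\sqrt{2\eta}-N\tau\eta\leqslant N\kappa+\frac{2M^2}{N\tau}.
\end{equation}
Take the supremum over $\beta$, average over $i$ and use Lemma \ref{lottery}. The paused version of $\sup_\bw\cJ(t,X;\bar\alpha,\bw)$ is then at most $\bar EZ[\bar\bb]+N\kappa+2M^2/(N\tau)$. Finally, (\ref{square}) with $\bb=\bg=\bar\bb$ gives $\bar EZ[\bar\bb]\leqslant\Phi_0(X)$. With (\ref{errors}), this proves (\ref{upper}).

Since $\pi_k\leqslant1$, we have $Q_k(\cdot,a)\geqslant\Phi_k-\tau\log|\cA|$ for every $a$. Along the paused system driven by $(\alpha,\bw[\alpha])$ it follows that
\[
\E\bigg[\int_{s_k}^{t_{k+1}}L\,ds+\Phi_{k+1}(X(t_{k+1}))\,\bigg|\,\cF_{s_k}\bigg]\geqslant\Phi_k(X(t_k))-\tau\log|\cA|-\frac\kappa K.
\]
Taking expectations and summing over $k$ proves (\ref{lower}). $\qquad\Box$

\vspace{1mm}

This solves Problem (S)$_l$.

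\begin{mythm}\label{conv}
Let (H1) hold and $t=0$. For each $\lambda\geqslant1$, $\Phi_0(x,\dots,x)\to V_\lambda^\pm(x)$ locally uniformly as $N\to\infty$. Moreover, there are integers $N_\lambda$, independent of $x$, such that the outcomes $(\bar u_1,\bar u_2)$ of $\mathcal S^{\lambda,N_\lambda}$ satisfy the following for every $x\in\R^n$, as $\lambda\to\infty$.

{\rm(i)} In the pessimistic case, $\hat J_2(x;\bar u_2)\to V^+(x)$.

{\rm(ii)} In the optimistic case, $\rho(x;\bar u_1,\bar u_2)\to0$ and $J_2(x;\bar u_1,\bar u_2)\to V^-(x)$.
\end{mythm}

{\it Proof.} Let $X=(x,\dots,x)$ and
\[
\mathcal K(x;\alpha)=\sup_\bw\cJ(0,X;\alpha,\bw)=I(x;\alpha)+\sup_w\tilde I(x;w,u_2).
\]
This function does not depend on $N$, is $C\lambda$-Lipschitz in $(x,\alpha)$, and has infimum $V_\lambda^\pm(x)$. Let $V_{\lambda,N}(x)$ be its infimum over step controls. Theorem \ref{ver} gives
\[
V_\lambda^\pm(x)\leqslant\mathcal K(x;\bar\alpha)\leqslant\Phi_0(X)+C\lambda\eps_N\leqslant V_{\lambda,N}(x)+2C\lambda\eps_N.
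\]
Given any $\alpha$, let $\alpha'$ on $[t_k,t_{k+1})$ be the average of $\alpha$ over $[t_{k-1},t_k)$, and a fixed point of $\Gamma$ if $k=0$. Then $\|\alpha'-\alpha\|\to0$ as $N\to\infty$. The nearest point $\alpha''$ to $\alpha'$ in $\cA$ is a step control, and $|\alpha''-\alpha|\leqslant2|\alpha'-\alpha|+\eps_N$. Hence $V_{\lambda,N}\to V_\lambda^\pm$ pointwise. The convergence is locally uniform because these functions have a common Lipschitz constant. This proves the first claim, and allows us to choose $N_\lambda$ with
\begin{equation}\label{near}
\mathcal K(x;\bar\alpha)\leqslant V_\lambda^\pm(x)+1/\lambda\qquad\mbox{for }|x|\leqslant\lambda.
\end{equation}

In the pessimistic case, Proposition \ref{pen} gives
\[
V^+(x)\leqslant\hat J_2(x;\bar u_2)\leqslant\sup_{u_1}(J_2-\lambda\rho)(x;u_1,\bar u_2)\leqslant\mathcal K(x;\bar\alpha),
\]
and (i) follows from (\ref{near}). In the optimistic case, $\mathcal K(x;\bar\alpha)=(J_2+\lambda\rho)(x;\bar\alpha)$, which is at most $V^-(x)+1/\lambda$. Thus $\rho\leqslant C/\lambda$ and $\limsup J_2\leqslant V^-(x)$. Since $\rho\to0$, the definition of $V^-$ gives $\liminf J_2\geqslant V^-(x)$. $\qquad\Box$

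\begin{Remark}\label{trunc}
Conclusions (i) and (ii) extend to locally Lipschitz data, with $b,\sigma$ of linear growth and $f_i,g_i$ of polynomial growth in $x$. Compose the data with the projection of $x$ onto the ball of radius $R$. The state is unchanged until it leaves the ball, and its moments are bounded uniformly in $R$ and in the controls. So for $R=R(\lambda)$ large, each $J_i$ changes by at most $\lambda^{-2}$ when $|x|\leqslant\lambda$. The strategies of the truncated game then satisfy (\ref{near}) in the original game with $7/\lambda$ in place of $1/\lambda$. The rest of the proof needs only that $J_2(x;\cdot)$ is bounded for each $x$. This covers LQ games with compact control sets, coefficients Lipschitz in time, and weights of any sign.
\end{Remark}

We now assume (H2) and derive the equation that replaces the Riccati equation. Let $\cX=\R^n\times L^2(0,1;\R^n)$, and let $\sigma_l$ be the columns of $\sigma$. For $z=(x,Y)$ and $(p,q)$ in $\cX$, set
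\begin{equation}\label{data}
\begin{aligned}
\Sigma_l(t,z)&=\big(\sigma_l(t,x),\sigma_l(t,Y(\cdot))\big),\qquad \Psi(z)=G(x)+\int_0^1\tilde G(Y(r))dr,\\
H(t,z,(p,q))&=\min_{(u_1,u_2)\in\Gamma}\bigg\{F(t,x,u_1,u_2)+\langle b(t,x,u_1,u_2),p\rangle\\
&\qquad+\int_0^1\max_{w\in\Gamma_1}\Big[\tilde F(t,Y(r),w,u_2)+\langle b(t,Y(r),w,u_2),q(r)\rangle\Big]dr\bigg\}.
\end{aligned}
\end{equation}
By (H1) and the Cauchy--Schwarz inequality, these data satisfy the conditions stated before (\ref{PDE}).

Identify $\R^{(N+1)n}$ with the subspace $\cX_N\subset\cX$ on which $x=x^0$ and $Y=x^i$ on $(\frac{i-1}N,\frac iN)$. Each $\Sigma_l(t,\cdot)$ maps $\cX_N$ into itself. Posed on $\cX_N$, equation (\ref{PDE}) has $q=ND_{x^i}U$ on the $i$-th interval, and it is the Isaacs equation of the $N$-copy system with running cost $L$. Let $U_N$ be its viscosity solution.

\begin{mythm}\label{rate}
Let (H1)--(H2) hold, and let $\bar\alpha$ be the outcome of $\mathcal S^{\lambda,N}$ from $(t,X)$. Then
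\begin{equation}\label{chain}
U_N(t,X)\leqslant U(t,x^0,\mu_X)\leqslant\sup_\bw\cJ(t,X;\bar\alpha,\bw)\leqslant U_N(t,X)+C\lambda\Big(\frac{\log N}N\Big)^{1/4},
\end{equation}
with $C$ independent of $t,X,\lambda,N$. In particular, any $N_\lambda$ with $\lambda\eps_{N_\lambda}\to0$ may be used in Theorem \ref{conv}.
\end{mythm}

{\it Proof.} By Proposition \ref{known}(ii), $U_N(t,X)=\sup_{\mathfrak s}\inf_\alpha\cJ(t,X;\alpha,\mathfrak s[\alpha])$. The first two inequalities thus follow from (\ref{infsup}). In view of (\ref{upper}), it remains to find a nonanticipating $\mathfrak s$ such that
\begin{equation}\label{goal}
\cJ(t,X;\alpha,\mathfrak s[\alpha])\geqslant\Phi_0(X)-C\lambda\eps_N\qquad\mbox{for all }\alpha\in\cU[t,T].
\end{equation}

Given $\alpha$, define a step control $\hat\alpha$ as follows. It takes a fixed value in $\cA$ during the pauses and on $[s_0,t_1)$. On $[s_{k+1},t_{k+2})$ it is the nearest point in $\cA$ to $\alpha(t_k+h\theta_{k+1})$. Let $\hat\bw=\bw[\hat\alpha]$.

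Fix $i\geqslant1$, and append to $x^i$ its accumulated running cost divided by $\lambda$. The enlarged state lies in $\R^{n+1}$. It has a drift $B(s,z,w,a)$ and an uncontrolled diffusion, both bounded and Lipschitz uniformly in $\lambda$. Let $\hat z$ be its trajectory, without pauses, under $(\hat w^i,\hat\alpha)$. We construct $w^i$, and the trajectory $z$ under $(w^i,\alpha)$, one step at a time. Put $e=z-\hat z$ and
\[
\Lambda_k(a)=\min_{w\in\Gamma_1}\big\langle e(t_k),B(t_k,\hat z(t_k),w,a)\big\rangle,\qquad a\in\Gamma.
\]
For $s\in[t_k,t_{k+1})$, let $w^i(s)$ be a Borel selection of the minimizer for $a=\alpha(s)$. Set $\mathfrak s[\alpha]=(w^1,\dots,w^N)$. Since $\theta_{k+1}$ is uniform and independent of $\cF_{t_{k+1}}$, a change of $\alpha$ on a null set leaves $\hat\alpha$ unchanged almost surely. Hence $\mathfrak s$ is nonanticipating. For $i=0$ we use the same notation, with a drift that does not depend on $w$.

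Let $\psi(s)=\sup_{r\leqslant s}\E|e(r)|^2$, which is at most $C$. For $t_k\leqslant s\leqslant t_k+2h$ we have $\E|\hat z(s)-\hat z(t_k)|^2\leqslant Ch$. By (H2) the diffusion coefficient of $e$ is bounded by $C|e|$, so also
\[
\E|e(s)-e(t_k)|\leqslant C\big(h+\sqrt{h\psi(s)}\big)\leqslant C(h+\psi(s)).
\]
We use these bounds to freeze the time, the state and $e$ at $t_k$. As $h\leqslant T\eps_N^2$ and $\cA$ is an $\eps_N$-net, we obtain
\[
\begin{aligned}
\E\langle e,B(s,z,w^i,\alpha)\rangle&\leqslant\E\Lambda_k(\alpha(s))+C(\eps_N^2+\psi(s)),&&s\in[t_k,t_{k+1}),\\
\E\langle e,B(s,\hat z,\hat w^i,\hat\alpha)\rangle&\geqslant\E\Lambda_k(\alpha(t_k+h\theta_{k+1}))-C(\eps_N^2+\psi(s)),&&s\in[s_{k+1},t_{k+2}).
\end{aligned}
\]
Again by the independence of $\theta_{k+1}$,
\[
h\,\E\Lambda_k(\alpha(t_k+h\theta_{k+1}))=\E\int_{t_k}^{t_{k+1}}\Lambda_k(\alpha(s))ds.
\]
So in It\^o's formula for $\E|e(r)|^2$ the terms with $\Lambda_k$ cancel in pairs. The unmatched terms come from the pauses, the first step and the last two steps that meet $[t,r]$. These intervals have total length at most $4h$, and the integrands have bounded expectations. Consequently
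\[
\psi(r)\leqslant C\eps_N^2+C\int_t^r\psi(s)ds,
\]
and $\psi(T)\leqslant C\eps_N^2$ by Gronwall's inequality. This holds for each $i=0,\dots,N$, so
\[
|\cJ(t,X;\alpha,\mathfrak s[\alpha])-\cJ(t,X;\hat\alpha,\hat\bw)|\leqslant C\lambda\eps_N.
\]
Now (\ref{lower}) gives (\ref{goal}), and hence (\ref{chain}). The last claim follows because (\ref{chain}) gives (\ref{near}) for all $x$, with $C\lambda\eps_{N_\lambda}$ in place of $1/\lambda$. $\qquad\Box$

\begin{mythm}\label{HJ}
Let (H1)--(H2) hold. For either sign and each $\lambda\geqslant1$, the function $\mathbf U_\lambda(t,x,Y)=U(t,x,\mathrm{Law}(Y))$ is the unique viscosity solution on $\cX$ of (\ref{PDE}) with the data (\ref{data}). With $Y\equiv x$,
\[
V_\lambda^\pm(x)=\mathbf U_\lambda(0,x,x),\qquad V^\pm(x)=\lim_{\lambda\to\infty}\mathbf U_\lambda(0,x,x).
\]
\end{mythm}

{\it Proof.} By Lemma \ref{std}, $\mathbf U_\lambda$ is bounded and Lipschitz in $(x,Y)$. Rescale $[t,T]$ to $[0,1]$. By Brownian scaling the sets of controls become independent of $t$, the drift and running costs are multiplied by $T-t$, and the diffusion by $\sqrt{T-t}$. Gronwall's inequality then shows that $\mathbf U_\lambda$ is $\frac12$-H\"older in $t\in[0,T]$, uniformly in $(x,Y)$. Its terminal value is $\Psi$.

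Suppose that $\mathbf U_\lambda-\phi$ has a maximum at $(t_*,z_*)$ over a closed ball $\mathcal B\subset(0,T)\times\cX$ centered at that point. Add $(t-t_*)^2+|z-z_*|^4$ to $\phi$; this does not change $\partial_t\phi$, $D\phi$ or $D^2\phi$ at the center. Let $\Pi_N$ be the orthogonal projection onto $\cX_N$, so that $\Pi_N\to\mathrm{Id}$ strongly. For large $N$, $U_N-\phi$ attains its maximum over the compact set $\mathcal B\cap(\R\times\cX_N)$ at some $(r_N,z_N)$. Comparing with $(t_*,\Pi_Nz_*)$ and using the uniform estimate (\ref{chain}), we find $(r_N-t_*)^2+|z_N-z_*|^4\to0$. The maximum is therefore eventually interior, and at $(r_N,z_N)$
\[
\partial_t\phi+\frac12\sum_l\langle D^2\phi\,\Sigma_l,\Sigma_l\rangle+H(r_N,z_N,\Pi_ND\phi)\geqslant0.
\]
Since $\Pi_ND\phi(r_N,z_N)\to D\phi(t_*,z_*)$, the required inequality follows as $N\to\infty$. Minima are treated in the same way. Uniqueness is Proposition \ref{known}(i), and the formulas for the values follow from (\ref{U}) and Proposition \ref{pen}. $\qquad\Box$

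\begin{Remark}\label{rem31}
Suppose that each $u_2$ has a best response $u_1^*[u_2]$, and that for some constant $c_0$
\[
|J_2(x;u_1,u_2)-J_2(x;u_1^*[u_2],u_2)|\leqslant c_0\,\rho(x;u_1,u_2)^{1/2}\qquad\mbox{for all }u_1,u_2.
\]
This holds if $\Gamma_1$ is convex and $J_1$ is strongly convex in $u_1$, uniformly in $u_2$. Since $c_0\sqrt\rho-\lambda\rho\leqslant c_0^2/(4\lambda)$, both $V_\lambda^\pm(x)$ are within $c_0^2/(4\lambda)$ of $\inf_{u_2}J_2(x;u_1^*[u_2],u_2)$. Another special case is $J_1=-J_2$. Then $V_\lambda^+=\inf_{u_2}\sup_{u_1}J_2$ for every $\lambda$, so Theorem \ref{HJ} characterizes the open-loop upper value of a zero-sum game with no limit in $\lambda$.
\end{Remark}

\section{The memory of the leader}

In the LQ feedback of \cite{Yong,LS} the leader's memory has dimension $2n$. We show that without convexity no finite dimension suffices in general for exact optimality. A pair $(u_1,u_2)$ is an {\it optimistic solution} at $x$ if $\rho(x;u_1,u_2)=0$ and $J_2(x;u_1,u_2)=V^-(x)$.

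\begin{mydef}
A control $u_2$ has a finite-dimensional Lipschitz realization if $u_2(s)=\gamma(s,\Xi(s))$ a.e.\ on $[0,T]\times\Omega$, where $\Xi$ takes values in some $\R^k$, $\Xi(0)$ is deterministic, and
\[
d\Xi=b_0(s,\Xi)ds+\sigma_0(s,\Xi)dW.
\]
Here $\gamma,b_0,\sigma_0$ are Borel, and they are Lipschitz and of linear growth in $\Xi$, uniformly in $s$.
\end{mydef}

\begin{mythm}\label{example}
There is a game satisfying (H1)--(H2), with $n=2$ and $d=m_1=m_2=1$, that has an optimistic solution at $x=0$. All its optimistic solutions at $0$ have the same leader's control, and this control has no finite-dimensional Lipschitz realization.
\end{mythm}

{\it Proof.} Take $T=3$, $\Gamma_1=[0,1]$ and $\Gamma_2=[-1,1]$. Let $\varphi$ be the projection of $\R$ onto $[-1,1]$, and let $\ell(s)=6\max\{s(1-s),0\}$. The state $(x_1,x_2)$ starts at $0$ and satisfies
\[
dx_1=\ell(s)u_1ds,\qquad dx_2=-\varphi(x_1)\varphi(x_2)ds+\ell(s-1)dW.
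\]
On $[0,1]$ we have $x_2=0$, and the follower selects a rate $x_1(1)\in[0,1]$ which then stays fixed. For $\nu\in[0,1]$, let $y^\nu$ be the process $x_2$ under the constant control $u_1\equiv\nu$. Write $\langle u,v\rangle=\E\int_0^3uv\,ds$, and define
\[
u^*(s)=\int_0^1\nu\varphi(y^\nu(s))d\nu,\qquad c(\nu)=\langle u^*,\nu\varphi(y^\nu)\rangle.
\]
Then $|u^*|\leqslant\frac12$ and $|c(\nu)|\leqslant\nu$. By Gronwall's inequality $c$ is Lipschitz, and we extend it to $\R$ by constants. The costs are
\[
J_1=\E\bigg\{\int_0^3u_2\,\varphi(x_1)\varphi(x_2)ds-c(x_1(3))\bigg\},\qquad J_2=\frac12\|u_2\|^2+4\,\E\varphi(x_1(3)).
\]
Both (H1) and (H2) hold.

For $u_1\equiv\nu$ we have $J_1=\langle u_2-u^*,\nu\varphi(y^\nu)\rangle$. Averaging over $\nu$ gives $\inf_{u_1}J_1\leqslant\langle u_2-u^*,u^*\rangle$. For arbitrary controls, $J_1\geqslant-3\,\E x_1(1)$. Hence
\begin{equation}\label{exsquare}
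J_2+\rho\geqslant\frac12\|u^*\|^2+\frac12\|u_2-u^*\|^2+\E x_1(1).
\end{equation}
The processes $u^*$ and $y^\nu$ are independent of $\cF_1$, so $J_1(0;u_1,u^*)=0$ for every $u_1$. The pair $(0,u^*)$ thus has $\rho=0$ and $J_2=\frac12\|u^*\|^2$. By (\ref{exsquare}), $V^-(0)=\frac12\|u^*\|^2$, this pair is an optimistic solution, and every optimistic solution has $u_2=u^*$.

Suppose that $u^*$ has a realization in $\R^k$. Choose distinct times $r_0,\dots,r_k\in(2,3)$ at which $u^*(r_j)=\gamma(r_j,\Xi(r_j))$ almost surely. The noise in $x_2$ vanishes after time $2$, so each $u^*(r_j)$ is $\cF_2$-measurable. By the Markov property,
\[
(u^*(r_j))_{j=0}^k=\big(\E[\gamma(r_j,\Xi(r_j))\,|\,\cF_2]\big)_{j=0}^k=\Theta(\Xi(2))
\]
for a Lipschitz map $\Theta:\R^k\to\R^{k+1}$. This vector therefore lies almost surely in the Lebesgue null set $\Theta(\R^k)$.

Let $m(s)=\int_0^s\ell(r-1)dW(r)$. The event $\Omega_0=\{\sup_s|m(s)|\leqslant\frac12\}$ has positive probability. The solution of $dy=-\nu y\,ds+dm$, $y(0)=0$, is $m(s)-\nu\int_0^se^{-\nu(s-r)}m(r)dr$. On $\Omega_0$ it stays in $[-1,1]$, and so it equals $y^\nu$. Hence, on $\Omega_0$,
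\[
u^*(r_j)=\mathcal G_j:=\int_1^2\bigg(\int_0^1\nu e^{-\nu(r_j-r)}d\nu\bigg)\ell(r-1)dW(r).
\]
The Gaussian vector $(\mathcal G_j)$ is nondegenerate. Indeed, if $\sum_jc_j\mathcal G_j=0$, then
\[
\int_0^1e^{\nu r}\,\nu\sum_jc_je^{-\nu r_j}d\nu=0
\]
for $r\in(1,2)$, and by analyticity for all $r$. All moments of $\nu\sum_jc_je^{-\nu r_j}$ on $[0,1]$ then vanish, which forces every $c_j=0$. So $(\mathcal G_j)$ has a density, and it cannot lie in a null set on $\Omega_0$. This contradiction completes the proof. $\qquad\Box$

\section{Concluding remarks}

Closed-loop solvability in the sense of \cite{LS} holds asymptotically for Stackelberg games with bounded Lipschitz data and compact control sets, without convexity. The leader's memory is a population of simulated followers. The identity (\ref{square}) and the exchange inequality (\ref{exchange}) provide the verification argument, and Theorem \ref{example} shows that a finite-dimensional Lipschitz memory cannot in general be exactly optimal in the optimistic problem.

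The rate in Theorem \ref{rate} and the equation in Theorem \ref{HJ} are proved only for uncontrolled diffusions. We do not know whether the exponent $1/4$ is optimal. Outside conditions such as those of Remark \ref{rem31}, we give no rate in $\lambda$. Finally, the recursion (\ref{rec}) has dimension $(N+1)n$, and its efficient numerical solution is a separate problem.

\end{document}
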